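\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\half}{\tfrac12}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of Aziz's Impossibility Result for Housing Markets with Fractional Endowments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When agents in a housing market may own fractions of houses, no mechanism is individually rational, efficient and weakly strategyproof with respect to stochastic dominance. Aziz (2015) proved this for strict preferences and single unit endowments, using five agents and five houses. We give a short proof with four agents and four houses that requires no case distinction. For strict preferences and doubly stochastic endowments, four is the smallest possible number of agents.
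\end{abstract}

\begin{keyword}
Housing markets \sep Fractional endowments \sep Stochastic dominance \sep Strategyproofness

\emph{JEL}: C78, D47
\end{keyword}

\end{frontmatter}

\section{Introduction}

In the housing market of Shapley and Scarf~\cite{ShSc74}, every agent brings one house and leaves with one house. If preferences are strict, Gale's Top Trading Cycles mechanism meets three basic requirements: nobody loses by taking part (\emph{individual rationality}), no gains from trade are left over (\emph{efficiency}), and nobody benefits from lying (\emph{strategyproofness})~\cite{Ma94,ShSc74}.

Time-shares and lotteries call for a model in which agents own and receive fractions of houses. Individually rational and efficient mechanisms for this model were designed by Athanassoglou and Sethuraman~\cite{AtSe11} and by Yu and Zhang~\cite{YuZh20}. The first impossibility results concerning incentives either assumed full strategyproofness or included a fairness axiom~\cite{AtSe11,Yilm10}. Answering a question from~\cite{AtSe11}, Aziz~\cite{Aziz15} showed that individual rationality and efficiency already rule out \emph{weak} strategyproofness.

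Aziz's proof, the only earlier one that we know of, uses five agents and five houses. It first shows that, under five conditions, three of the agents keep their endowments. It then determines the individually rational and efficient assignments at the truthful profile, which form a one-parameter family. Finally, it splits this family into two cases and finds a manipulation in each.

In this note we give a simpler proof of the same theorem. We retain Aziz's plan of two traders surrounded by agents who cannot trade, as well as the traders' true and false rankings of the three contested houses. The underlying idea, that each of two agents can force an outcome he likes by making the alternatives look individually irrational, appears in the work of Roth~\cite{Roth82} and S\"onmez~\cite{Sonm99}. What is new is the endowment: the two traders together own \emph{all} of the second trader's favorite house. This has two effects. First, two further agents suffice, and they keep their endowments for an immediate reason, whatever the traders report. Second, the second trader can obtain the whole of his favorite house by lying. Weak strategyproofness then fixes the truthful outcome, so neither the family of efficient assignments nor the case distinction is needed.

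\section{Preliminaries}

\subsection{Model}

There is a finite set $N$ of agents and a finite set $H$ of houses. Agent $i$ has a strict preference $\succ_i$ over $H$, which we write as a list from best to worst. An \emph{allocation} is a vector in $\mathbb{R}_{\ge0}^H$. For example, $\half a+\half b$ denotes half a unit each of houses $a$ and $b$. Agent $i$ owns an allocation $e_i$, his \emph{endowment}. An \emph{assignment} $x$ consists of allocations $x_i$ with $\sum_{i\in N}x_i=\sum_{i\in N}e_i$. A \emph{mechanism} selects an assignment given the endowments and the reported preferences.

All our endowments are \emph{single unit}, that is, $\sum_{h\in H}e_i(h)=1$ for every $i$. They are \emph{doubly stochastic} if, in addition, the market contains exactly one unit of each house.

\subsection{Properties of allocations and mechanisms}

Allocations are compared by \emph{stochastic dominance (SD)}. We write $x_i\succsim_i^{SD}y_i$ if, for every $k$, the total amount of agent $i$'s $k$ best houses is at least as large in $x_i$ as in $y_i$. We write $x_i\succ_i^{SD}y_i$ if moreover $x_i\ne y_i$.

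\begin{itemize}
\item An assignment $x$ is \emph{SD-individually rational (SD-IR)} if $x_i\succsim_i^{SD}e_i$ for all $i$.
\item An assignment $x$ is \emph{SD-efficient} if no assignment $y\neq x$ has $y_i\succsim_i^{SD}x_i$ for all $i$.
\item A mechanism is \emph{weakly SD-strategyproof} if no agent $i$, by misreporting while the other reports stay fixed, can change his allocation from $x_i$ to some $y_i\succ_i^{SD}x_i$.
\end{itemize}

A mechanism is SD-IR or SD-efficient if its outcome always has that property for the reported preferences. SD-IR gives every agent at least one unit in total, and hence exactly one. SD-efficiency excludes any swap of equal amounts of two houses in which both parties receive the house they prefer. This is the only consequence of efficiency that the proof of Theorem~\ref{th:main} uses.

\section{The result}

\begin{theorem}[Aziz~\cite{Aziz15}]\label{th:main}
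No mechanism is SD-IR, SD-efficient and weakly SD-strategyproof, even if preferences are strict, endowments and allocations are single unit, and there is one unit of each house.
\end{theorem}

\begin{proof}
Suppose that such a mechanism exists, and apply it to the following market.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{ccc}
\toprule
agent & endowment & preference\\
\midrule
$1$ & $\half a+\half b$ & $c,a,b,d$\\
$2$ & $\half a+\half c$ & $a,b,c,d$\\
$3$ & $\half d+\half b$ & $d,b,a,c$\\
$4$ & $\half d+\half c$ & $d,c,a,b$\\
\bottomrule
\end{tabular}
\end{center}
By SD-IR, agents 3 and 4 each get at least half of $d$, hence exactly half, and each gets only his two best houses. So they keep their endowments, and agents 1 and 2 share $a+\half b+\half c$ whatever these two report.

\emph{If agent 1 alone misreports $a,c,b,d$, he gets $\half a+\half c$.} Indeed, agents 1 and 2 now both rank $a$ first, so by SD-IR each keeps $\half a$. If agent 1 got an amount $\varepsilon>0$ of $b$, then agent 2 would get $\varepsilon$ of $c$, and swapping these amounts would contradict SD-efficiency.

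\emph{If agent 2 alone misreports $a,c,b,d$, he gets all of $a$.} Indeed, by SD-IR he gets only $a$ and $c$. If he got an amount $\varepsilon>0$ of $c$, then agent 1 would get $\varepsilon$ of $a$, and swapping these amounts would contradict SD-efficiency.

Now let everyone be truthful. Agent 2 strictly SD-prefers all of $a$ to every other single unit allocation, so by weak SD-strategyproofness he must get all of $a$. This leaves $\half b+\half c$ for agent 1. But agent 1 prefers $a$ to $b$ and can get $\half a+\half c$ by misreporting, a contradiction.
\end{proof}

The same argument covers other market sizes.

\begin{corollary}\label{cor:n}
For every $n\ge4$, the three properties are incompatible for $n$ agents and $n$ houses, with strict preferences and doubly stochastic endowments.
\end{corollary}

\begin{proof}
Add $n-4$ agents, each of whom owns the whole of a new house and ranks it first. Let agents 1 to 4 rank the new houses last in all their reports. By SD-IR the new agents keep their houses, and the proof above applies.
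\end{proof}

The models of~\cite{AtSe11,Aziz15} also allow the supply of a house to be fractional. In that case the two traders suffice.

\begin{corollary}
If supplies may be fractional, the three properties are incompatible for two agents and three houses, with strict preferences and single unit endowments.
\end{corollary}

\begin{proof}
Delete agents 3 and 4, their endowments, and house $d$ from the proof of Theorem~\ref{th:main}.
\end{proof}

We close by noting that the bound $n\ge4$ in Corollary~\ref{cor:n} is tight, so Theorem~\ref{th:main} cannot be proved with a smaller doubly stochastic market. This fact plays no part in the proofs above, and we verify it in the appendix.

\begin{proposition}\label{prop:three}
For $n\le3$ agents and $n$ houses, with strict preferences and doubly stochastic endowments, there is an SD-IR, SD-efficient and weakly SD-strategyproof mechanism.
\end{proposition}

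\section*{Appendix. Proof of Proposition~\ref{prop:three}}

Call the house that an agent ranks first his \emph{top}. The case $n=1$ is trivial. For $n=2$, give each agent his top if the tops differ, and return the endowment otherwise. This is SD-IR and SD-efficient, and an agent who does not get all of his top can only change his allocation to all of his worst house.

Let $n=3$. Below, $p,q,r$ are the three houses in some order, and all trades are one for one.

\begin{itemize}
\item[(A)] \emph{The tops are distinct.} Every agent gets all of his top.

\item[(B)] \emph{Two agents have top $p$, and the third agent $k$ has top $q$.} The two together own $1-e_k(q)=e_k(p)+e_k(r)$ units of $q$. If this amount is zero, there is no trade. Otherwise, $k$ first trades all his $p$ for their $q$, dealing with them in proportion to their endowments of $q$. This leaves them with $e_k(r)$ units of $q$. Then each of the two who ranks $q$ last trades all his remaining $q$ for $k$'s $r$.

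\item[(C)] \emph{All agents have top $p$.} The agents who rank $r$ last trade $r$ for $q$ with those who rank $q$ last, until one side has nothing left to give. On each side the agents trade one after another, each as much as possible. Those who own no $p$ go first, and other ties are broken by index.
\end{itemize}

\paragraph{Individual rationality}
In (A) everyone gets his best allocation. In (B) and (C) every trade benefits both parties.

\paragraph{Efficiency}
This is clear in (A). In (B) and (C), all of $p$ ends up with agents who rank it first. A dominating assignment must therefore give each agent the same amount of $p$, and one unit in total. So it can exist only if some agent holds $r$ but prefers $q$, and another holds $q$ but prefers $r$. In (B) there is no agent of the second kind, and in (C) trade continues until one kind is absent.

\paragraph{Weak strategyproofness}
Fix an agent $i$ and the reports of the other two. Suppose first that their tops are different, say $p$ and $q$. If $i$'s true top is $r$, he gets all of it. Otherwise, by symmetry, let his true top be $p$. None of his misreports is profitable:
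\begin{itemize}
\item The other ranking with top $p$ changes only whether he trades his remaining $q$ for $r$. When truthful, he does so exactly if he prefers $r$ to $q$.
\item With top $q$, he pays for every trade with $p$. So he either keeps his endowment or ends with less than $e_i(p)$ of $p$. By SD-IR, neither improves on the truthful outcome.
\item With top $r$, he gets all of $r$. If he truly ranks $r$ last, this is his worst allocation. If he truly ranks $q$ last, his truthful allocation contains only $p$ and $r$, so it is at least as good.
\end{itemize}

Suppose next that the other two agents have the same top $p$. Name the remaining houses so that $q\succ_i r$. Of the $e_i(p)+e_i(r)$ units of $q$ that the other two own, let $\theta$ be the proportion owned by those who rank $q$ last, with $\theta=1$ if there are no such units. Put $\alpha=e_i(q)+e_i(p)+\theta e_i(r)$. The amount of $q$ that $i$ gets is
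\[
\begin{array}{ll}
\text{exactly } \alpha & \text{if he reports top } q,\\[2pt]
\text{at most } e_i(q)+\theta\bigl(e_i(p)+e_i(r)\bigr)=\alpha-(1-\theta)e_i(p) & \text{if he reports top } p,\\[2pt]
\text{at most } e_i(q)\le\alpha-e_i(p) & \text{if he reports top } r.
\end{array}
\]
He gets $e_i(p)$ of $p$ if he reports top $p$, and no $p$ otherwise. There are three cases.
\begin{itemize}
\item \emph{$e_i(p)=0$.} He never gets any $p$, so it suffices to show that truthfulness gives him $\alpha$ of $q$. This is clear if his top is $q$. If his ranking is $p,q,r$, the other side in (C) offers $\theta e_i(r)$ units of $q$, and he can pay for all of them. Either he goes first on his side and gets them all, or he is preceded by another agent who owns no $p$. In the latter event the third agent owns only $p$, so the offer is zero. Either way he ends with $\alpha$ of $q$.
\item \emph{$e_i(p)>0$ and his true top is $q$.} Both rankings with top $q$ give him the same allocation. If $\theta=1$, this is all of $q$. If $\theta<1$, every other ranking gives him less of $q$.
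\item \emph{$e_i(p)>0$ and his true ranking is $p,q,r$.} Reporting another top forfeits his $p$. Reporting $p,r,q$ can only make him trade $q$ for $r$, so his endowment is at least as good as the result.
\end{itemize}
Thus no misreport is profitable. \qed

\end{document}
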